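\documentclass[reqno,letterpaper]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,hyperref,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Asynchronous Bregman proximal gradient]{Asynchronous Bregman Proximal Gradient\\ beyond Unique Minimizers and Closed Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convex losses without a Lipschitz gradient are commonly minimized by Bregman proximal-gradient methods, which can be run asynchronously with a stepsize that ignores the delays. However, the existing guarantee under unbounded delays requires a unique minimizer, gives no rate, and excludes Burg's entropy, the usual kernel for Poisson likelihoods. In this paper, we remove the uniqueness assumption, and we determine the exact worst-case rate of the best iterate for every order of the workers' answers. We then bound the last iterate for all self-concordant kernels, which gives the rate $O(\log m/m)$ after $m$ epochs for Poisson problems, even with solutions on the boundary. Finally, we show that some restriction on the kernel is necessary, in contrast with the synchronous case: with two alternating workers, the method can fail to converge on a problem with a unique solution.
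\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context: delays in a non-Euclidean geometry}
When the data of a learning problem is spread over several machines, waiting for the slowest one at each iteration is wasteful. Asynchronous methods use each answer as soon as it arrives, and thus work with outdated information. Ideally, they should keep the stepsize of their synchronous counterparts and converge as long as no machine stops answering. This is the \emph{totally asynchronous} regime of \cite[Chap.~6]{BT}.

Several losses of interest, such as Poisson likelihoods, raise a second difficulty: they are smooth only relative to a convex kernel $h$ \cite{BBT,LFN}. The squared distance is then replaced by the Bregman divergence $D_h$, which has neither symmetry nor a triangle inequality. This does little harm to the synchronous method, whose objective values decrease to the infimum for every Legendre kernel. With delays, the objective is no longer monotone, and the algorithm mixes points that $D_h$ may be unable to compare. We study here which synchronous guarantees survive.

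\subsection{Guarantees for the centralized asynchronous method}
A master and $M$ workers cooperate to solve
\begin{equation}\label{eq:pb}\tag{$\mathcal P$}
\min_{x\in\X}~F(x):=\frac1M\sum_{i=1}^M f_i(x)+g(x),
\end{equation}
where all functions are convex and $f_i$, held by worker $i$, is $L$-smooth relative to $h$. Chraibi, Iutzeler, Malick and Rogozin \cite{CIMR} introduced an asynchronous Bregman proximal-gradient method for this problem. Their Theorem~1 proves convergence under arbitrary delays for $\gamma<1/L$, with two restrictions. First, the minimizer must be unique. Second, $\dom h$ must be closed and $D_h$ must be compatible with the Euclidean topology (Assumption~\ref{asm:H} below). This rules out Burg's entropy and all other barriers; for continuous kernels on compact domains, it forces the domain to be a polytope \cite{Pauwels}.

We keep this algorithm and its stepsize, and address both restrictions. We first prove that uniqueness is unnecessary (Theorem~\ref{th:conv}). We then drop Assumption~\ref{asm:H}. For every Legendre kernel, the best iterate and a computable average satisfy the synchronous bound, with the iteration count replaced by a number $N_k$ that is at least the number of epochs; this is exact for every order of the answers (Theorem~\ref{th:avg}). The last iterate satisfies the same bound, up to a delay-independent factor, for all self-concordant kernels; with bounded subgradients, it converges to the unique minimizer for every kernel (Theorem~\ref{th:last}). Finally, we show that such hypotheses cannot simply be omitted (Theorem~\ref{th:neg}). As soon as $M\ge2$, the assumptions of \cite{CIMR} imply no uniform rate for the last iterate, and convergence itself can fail without Assumption~\ref{asm:H}.

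The closest earlier analysis is the Euclidean one of \cite[Th.~3.4]{MIM}, which allows multiple minimizers when the epochs have bounded length. Multiple solutions are a real obstacle, since even plain averaging may fail to converge under general total asynchrony \cite[Sec.~7.1]{BT}; this is why \cite{WLMJ} assumes strong convexity in that regime. Incremental Bregman methods have been analyzed with bounded delays \cite{ZDGP}, and with random or essentially cyclic sampling \cite{LTAP}. Recent results on rates with logarithmic barriers \cite{DMT} and on convergence of the iterates \cite{CFS} concern synchronous methods. Our proofs use the epochs of \cite{MIM} and the one-step inequality of \cite{CIMR}, together with a property of the master/worker protocol: all iterates of an epoch depend, within two generations, on one common earlier iterate. Other borrowed ideas are credited where they appear.

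Section~\ref{sec:recalls} sets the notation, and Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:analysis} contains the four theorems and their proofs. Section~\ref{sec:illus} applies them to two inverse problems.

\section{Notation and recalls on delays and relative smoothness}\label{sec:recalls}

\subsection{From delays to epochs}
At time $0$, all workers receive a point $x^0$. At time $k\ge1$, one worker answers and receives $x^k$ in return. Let $\tau_i(k)$ be the time of the second-to-last answer of worker $i$ in $\{1,\dots,k\}$, with $\tau_i(k)=0$ if there are fewer than two such answers. This is the index $k-D_i^k$ of \cite{CIMR}. Each $\tau_i$ is nondecreasing, and $\tau_i(k)<k$ for $k\ge1$.

We call $\tau_1(k),\dots,\tau_M(k)$ the \emph{parents} of $k\ge1$. A \emph{path} is a finite sequence of indices, each being a parent of the previous one. For a sequence $(w_k)$ of numbers or vectors, we write
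\[
(Pw)_k=\frac1M\sum_{i=1}^M w_{\tau_i(k)} .
\]
Following \cite{MIM}, let $k_0=0$ and $k_m=\min\{k\ge1:\tau_i(k)\ge k_{m-1}\text{ for all }i\}$. Epoch $m$ is $E_m=\{k_m,\dots,k_{m+1}-1\}$. We have $E_0=\{0\}$, and we also set $E_m=\{0\}$ for $m<0$. By construction, for $m\ge1$,
\begin{equation}\label{eq:epoch}
\text{each $k\in E_m$ has all its parents in $E_{m-1}\cup E_m$, and at least one in $E_{m-1}$.}
\end{equation}

\subsection{Smoothness relative to a kernel}

\begin{asm}[On the kernel]\label{asm:h}
The function $h:\R^n\to\R\cup\{+\infty\}$ is proper, lower semi-continuous (lsc), convex and of Legendre type, and $\X$ is the closure of $\dom h$.
\end{asm}

We write $U=\interior\dom h$ and $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ for $y\in U$. Recall that $\partial h$ is empty outside $U$, that $h$ is Legendre if and only if $h^*$ is, and that $\nabla h$ is then a homeomorphism from $U$ onto $\interior\dom h^*$ with inverse $\nabla h^*$ \cite[Sec.~26]{Rock}. If $f$ is lsc, convex and differentiable on $U$, and $Lh-f$ is convex on $U$, then
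\begin{equation}\label{eq:descent}
0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le L\,D_h(x,y)\quad\text{for all }x\in\dom h,\ y\in U.
\end{equation}
For $x\in U$ this is \cite[Lem.~1]{BBT}. It extends to $\dom h$ because lsc convex functions are continuous along segments.

\begin{example}[Two inverse problems]\label{ex}
Let $A_i$ be nonnegative matrices with nonzero rows, let $v_i$ be positive vectors, and let $\mathrm{KL}(p,q)=\sum_c (p_c\log(p_c/q_c)-p_c+q_c)$. The regression loss $\mathrm{KL}(A_ix,v_i)$ is smooth relative to the Boltzmann--Shannon entropy $\sum_c x_c\log x_c$. The Poisson loss $\mathrm{KL}(v_i,A_ix)$ is smooth relative to Burg's entropy $-\sum_c\log x_c$, whose domain is open. See \cite[Lem.~7 and 8]{BBT}. \hfill$\blacktriangleleft$
\end{example}

\section{The asynchronous Bregman method}\label{sec:algo}

\subsection{Assumptions}
The next two assumptions, like Assumption~\ref{asm:h}, follow from those of \cite[Th.~1]{CIMR}. We denote by $S$ the possibly empty set of minimizers of \eqref{eq:pb}.

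\begin{asm}[On the problem]\label{asm:pb}
The functions $f_i$ and $g$ are proper, lsc and convex, and:
\begin{itemize}
\item[i.] each $f_i$ is differentiable on $U$, and $Lh-f_i$ is convex on $U$;
\item[ii.] $\dom g\cap U\neq\emptyset$ and $F^\star:=\inf_\X F>-\infty$.
\end{itemize}
\end{asm}

\begin{asm}[On the run]\label{asm:run}
Every worker answers infinitely often. Either $0<\gamma<1/L$, or $\gamma=1/L$ and $S$ is nonempty and bounded.
\end{asm}

\subsection{Iteration}
Starting from $x^0\in U$, the algorithm of \cite{CIMR} computes
\begin{equation}\label{eq:algo}
x^k=\argmin_{x}\Big\{\gamma g(x)+h(x)+\Big\langle x,\frac1M\sum_{i=1}^M\big(\gamma\nabla f_i(x^{\tau_i(k)})-\nabla h(x^{\tau_i(k)})\big)\Big\rangle\Big\}.
\end{equation}
Our convention on $\tau_i$ means that all contributions are initialized at $x^0$. Throughout, we set $\kappa=1-\gamma L$, $\delta=1/M^2$ and, for $k\ge1$,
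\[
\eps_k=\gamma\big(F(x^k)-F^\star\big)+\frac{\kappa}{M}\sum_{i=1}^M D_h(x^k,x^{\tau_i(k)})\ \ge0 .
\]

\section{Analysis of the method}\label{sec:analysis}

We begin with one inequality on the iteration and two lemmas on the delays. The convergence results follow, and the counterexamples come last.

\subsection{The iterates are well-defined}
The next lemma is \cite[Lem.~1 and 2]{CIMR}; we prove it because our assumptions are weaker.

\begin{lemma}[One step]\label{lem:step}
Let Assumptions~\ref{asm:h}--\ref{asm:run} hold. Then \eqref{eq:algo} defines a unique point $x^k\in U\cap\dom g$. For $u\in\dom h\cap\dom g$, the sequence $a_k=D_h(u,x^k)$ satisfies
\begin{equation}\label{eq:step}
a_k+\eps_k\le (Pa)_k+\gamma\big(F(u)-F^\star\big)\qquad\text{for all }k\ge1.
\end{equation}
\end{lemma}

\begin{proof}
By induction, $y_i=x^{\tau_i(k)}$ lies in $U$. Let $Q=\frac1M\sum_iD_h(\cdot,y_i)$. Up to a constant, the objective in \eqref{eq:algo} is
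\[
\Psi(x)=\gamma g(x)+\frac\gamma M\sum_{i=1}^M\big(f_i(y_i)+\langle\nabla f_i(y_i),x-y_i\rangle\big)+Q(x),
\]
and \eqref{eq:descent} gives $\gamma F+\kappa Q\le\Psi\le\gamma F+Q$ on $\dom h$. An lsc convex function with a nonempty bounded set of minimizers is coercive. This applies to each $D_h(\cdot,y_i)$ and, when $\kappa=0$, to $F$ on $\X$. Hence $\Psi$ is coercive and has a minimizer $x^k$. Since $\dom g$ meets $U$, the sum rule shows that $\partial h(x^k)\ne\emptyset$. So $x^k\in U$, it is unique by strict convexity, and it is characterized by
\begin{equation}\label{eq:opt}
\frac1M\sum_{i=1}^M\nabla h(y_i)-\nabla h(x^k)\in\frac\gamma M\sum_{i=1}^M\nabla f_i(y_i)+\gamma\,\partial g(x^k).
\end{equation}
The subgradient inequality for $g$ then reads $\Psi(u)\ge\Psi(x^k)+D_h(u,x^k)$. Bounding $\Psi(u)$ from above and $\Psi(x^k)$ from below gives \eqref{eq:step}.
\end{proof}

\subsection{Each epoch has a common ancestor}
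A worker always computes from the point it received at its previous answer. This constrains the delays beyond \eqref{eq:epoch}.

\begin{lemma}[Common ancestor]\label{lem:hub}
For each $m\ge1$, there is $b_m\in E_{m-2}\cup E_{m-1}$ such that every $k\in E_m$ has a parent in $E_{m-1}$ that either equals $b_m$ or has $b_m$ as a parent.
\end{lemma}

\begin{proof}
Take $b_1=0$, and let $m\ge2$. Let $t$ be the first time at which every worker has answered in $[k_m,t]$. Let $i$ and $i'$ be the workers answering at times $t$ and $k_{m+1}$. Worker $i$ is silent on $[k_m,t)$, so $\tau_i$ equals $p:=\tau_i(k_m)$ there. Worker $i'$ answers exactly once in $E_m$, no later than $t$, so $\tau_{i'}$ equals $q:=\tau_{i'}(t)<k_m$ on $[t,k_{m+1})$. Thus $p,q\in E_{m-1}$, and each $k\in E_m$ has $p$ or $q$ as a parent.

Write $\{p,q\}=\{v,w\}$ with $v\le w$, and let $\ell$ be the worker answering at time $v$. Then $v=\tau_\ell(k)$ for some $k\in E_m$. Since $v\le w<k$, we have $\tau_\ell(v)\le\tau_\ell(w)\le v$. Worker $\ell$ has no answer strictly between $\tau_\ell(v)$ and $v$. Therefore $b_m:=\tau_\ell(w)$, which is a parent of $w$, is either $v$ or the parent $\tau_\ell(v)$ of $v$.
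\end{proof}

We set $b_m=0$ for $m\le0$. Lemma~\ref{lem:hub} plays the role of the classical Markov--Doeblin condition for products of stochastic matrices \cite{Seneta}, as the next result shows.

\begin{lemma}[Mixing]\label{lem:mix}
Let $\rho\ge0$, and let $(w_k)$ be a real sequence with $w_k\le(Pw)_k+\rho$ for all $k\ge1$. Then $\widehat w_m:=\max_{k\in E_m}w_k$ satisfies, for every integer $m$,
\begin{align}
\widehat w_m&\le\widehat w_{m-1}+M\rho,\label{eq:mix1}\\
\widehat w_m&\le(1-\delta)\,\widehat w_{m-2}+\delta\,w_{b_m}+4M\rho.\label{eq:mix2}
\end{align}
\end{lemma}

\begin{proof}
Both are trivial for $m\le0$. For $m\ge1$, \eqref{eq:epoch} gives
\[
\widehat w_m\le\Big(1-\frac1M\Big)\max\{\widehat w_m,\widehat w_{m-1}\}+\frac1M\widehat w_{m-1}+\rho,
\]
which implies \eqref{eq:mix1}. Hence $B=\widehat w_{m-2}+2M\rho$ bounds $w$ on $E_{m-2}\cup E_{m-1}\cup E_m$. Let $k\in E_m$, and let $p$ be its parent from Lemma~\ref{lem:hub}. Then
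\[
B-w_k\ge\frac{B-w_p}M-\rho\qquad\text{and}\qquad B-w_p\ge\frac{B-w_{b_m}}M-\rho,
\]
the second inequality being trivial if $p=b_m$. So $w_k\le(1-\delta)B+\delta w_{b_m}+2\rho$, and \eqref{eq:mix2} follows.
\end{proof}

\subsection{Convergence without uniqueness}
For our first result, we keep the conditions that \cite{CIMR} places on the kernel.

\begin{asm}[Closedness and compatibility]\label{asm:H}
The set $\dom h$ is closed. For each $x\in\dom h$, the sublevel sets of $D_h(x,\cdot)$ are bounded, and a sequence $(y^k)$ in $U$ converges to $x$ if and only if $D_h(x,y^k)\to0$.
\end{asm}

\begin{theorem}[Convergence]\label{th:conv}
Let Assumptions~\ref{asm:h}--\ref{asm:H} hold. If \eqref{eq:pb} has a minimizer, then $(x^k)$ converges to a minimizer and $F(x^k)\to F^\star$.
\end{theorem}

\begin{proof}
Fix $u\in S$ and let $a_k=D_h(u,x^k)$. By \eqref{eq:step}, Lemma~\ref{lem:mix} applies with $\rho=0$. So $\widehat a_m$ is nonincreasing, with a limit $A(u)\ge0$, and
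\[
\delta^{-1}\big(\widehat a_m-(1-\delta)\widehat a_{m-2}\big)\le a_{b_m}\le\widehat a_{m-2}.
\]
Both bounds tend to $A(u)$. Since $b_m$ does not depend on $u$, we have shown that
\begin{equation}\label{eq:same}
\lim_{m\to\infty}D_h(u,x^{b_m})=\lim_{m\to\infty}\max_{k\in E_m}D_h(u,x^k)\qquad\text{for every }u\in S.
\end{equation}
For $m\ge3$, \eqref{eq:step} also gives $\eps_{b_m}\le\widehat a_{m-3}-a_{b_m}$, which tends to $0$. Thus $F(x^{b_m})\to F^\star$.

The iterates are bounded because $a_k\le a_0$. Let $\tilde x$ be a cluster point of $(x^{b_m})$; it belongs to $S$ since $F$ is lsc. By Assumption~\ref{asm:H}, $D_h(\tilde x,x^{b_m})\to0$ along a subsequence, so both limits in \eqref{eq:same} vanish for $u=\tilde x$. Hence $D_h(\tilde x,x^k)\to0$, that is, $x^k\to\tilde x$. Finally, \eqref{eq:step} with $u=\tilde x$ gives $\eps_k\to0$.
\end{proof}

\subsection{An exact rate for every kernel}
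We now drop Assumption~\ref{asm:H}. It is convenient to read $P$ as a random walk going backward in time; the algorithm itself remains deterministic. Draw workers $I_0,I_1,\dots$ independently and uniformly, and set $K_{t+1}=\tau_{I_t}(K_t)$. We write $\E_k$ for the expectation when $K_0=k$, and $T_0\le k$ for the hitting time of $0$. For any sequence $w$ and any stopping time $T\le T_0$, optional stopping gives
\begin{equation}\label{eq:dynkin}
w_k=\E_k\Big[w_{K_T}+\sum_{t<T}(w-Pw)_{K_t}\Big].
\end{equation}
Define $N_0=0$ and, for $k\ge1$,
\begin{gather*}
N_k=1+(PN)_k,\qquad \bar x^k=\frac1{N_k}\Big(x^k+\frac1M\sum_{i:\,\tau_i(k)\ge1}N_{\tau_i(k)}\,\bar x^{\tau_i(k)}\Big),\\
r_k=\inf_{u\in\dom h}\Big\{F(u)-F^\star+\frac{D_h(u,x^0)}{\gamma N_k}\Big\}.
\end{gather*}
The master can update $N_k$ and $\bar x^k$ online. The sequence $(N_k)$ is nondecreasing, by induction, and depends only on the order of the answers.

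\begin{theorem}[Best and averaged iterates]\label{th:avg}
Let Assumptions~\ref{asm:h}--\ref{asm:run} hold. Then $N_k\ge m$ for $k\in E_m$, $r_k\to0$, and
\[
F(\bar x^k)-F^\star\le r_k,\qquad\min_{1\le l\le k}F(x^l)-F^\star\le r_k\qquad\text{for all }k\ge1.
\]
In particular, both gaps are at most $D_h(x^\star,x^0)/(\gamma N_k)$ for any $x^\star\in S\cap\dom h$. For every order of the answers and every $k$, the factor $1/N_k$ is the best possible.
\end{theorem}

\begin{proof}
By \eqref{eq:dynkin}, $N_k=\E_k[T_0]$ and $N_k\bar x^k=\E_k[\sum_{t<T_0}x^{K_t}]$. The walk skips no epoch by \eqref{eq:epoch}, so $N_k\ge m$. If $x\in\X$ and $0<t<1$, then $(1-t)x+tx^1\in U$. By convexity, $\inf_UF=F^\star$, and thus $r_k\to0$. Combining \eqref{eq:step} with \eqref{eq:dynkin}, and minimizing over $u$, we get
\begin{equation}\label{eq:ergodic}
\E_k\Big[\sum_{t<T_0}\eps_{K_t}\Big]\le\gamma N_kr_k .
\end{equation}
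Both bounds follow, the first by Jensen's inequality.

For sharpness, take $n=1$, $f_i=0$, $g(x)=|x-1|/\gamma$, $x^0=0$ and $h(x)=A|x|^{1+s}/(1+s)$, with $A>N_k$ and $s>0$. By \eqref{eq:opt}, $x^l=(N_l/A)^{1/s}$ for $l\le k$. As $s\to0$, both gaps tend to $1/\gamma$ and $D_h(1,0)\to A$. It remains to let $A\downarrow N_k$.
\end{proof}

For $M=1$, we have $N_k=k$ and we recover the bound of \cite{BBT,LFN}, whose tightness was shown in \cite{DTAB}.

\subsection{Convergence of the last iterate}
To bound $F(x^k)$ itself, we take an earlier iterate $x^j$ as the comparison point in \eqref{eq:step}, an idea used in \cite{SZ} for stochastic gradient descent. We select $j$ with the recursion behind Hopf's maximal ergodic theorem \cite{Garsia}. The \emph{cost} of a path $(j_0,\dots,j_r)$ is $\sum_{t<r}D_h(x^{j_t},x^{j_{t+1}})$.

\begin{lemma}[Comparison with an earlier iterate]\label{lem:anchor}
Let Assumptions~\ref{asm:h}--\ref{asm:run} hold with $\gamma<1/L$. Let $k\ge1$ and $\rho>\gamma r_k$, and set $\Delta=M^2\rho/\kappa$ and $R_s=6M(s+1)$. There are an index $j\in\{1,\dots,k\}$ with $\eps_j\le\rho$ and indices $(l_s)_{s\ge0}$ such that
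\begin{equation}\label{eq:anchor}
\eps_k\le12M^3\Delta+\delta\sum_{s\ge0}(1-\delta)^sD_h(x^j,x^{l_s}).
\end{equation}
Moreover, for each $s$, some path from $j$ to $l_s$ has at most $R_s$ steps and cost at most $R_s\Delta$, and $\eps_{l_s}\le2R_s\Delta$ if $l_s\ne0$.
\end{lemma}

\begin{proof}
\emph{Choice of $j$.} Let $V_0=0$ and $V_l=\max\{0,\eps_l-\rho+(PV)_l\}$ for $l\ge1$, so that $\eps_l\le V_l+\rho$. If $V_1,\dots,V_k$ were all positive, \eqref{eq:dynkin} and \eqref{eq:ergodic} would give $V_k\le N_k(\gamma r_k-\rho)<0$. So there is a largest $j\in\{1,\dots,k\}$ with $V_j=0$, and it satisfies $\eps_j\le\rho$. Let $m$ be its epoch, and set $l_s=b_{m-1-2s}$.

\emph{Paths.} We have $V-PV\ge\eps-\rho$, and $\eps_{K_t}$ is at least $\kappa$ times the conditional expectation of the cost of the next step. Thus \eqref{eq:dynkin} gives, for any stopping time $T\le T_0$,
\begin{equation}\label{eq:Y}
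\E_j[Y]\le\frac\rho\kappa\,\E_j[T],\qquad\text{where }Y=V_{K_T}+\sum_{t<T}D_h(x^{K_t},x^{K_{t+1}}).
\end{equation}
Fix $s$, and let $T'$ be the time at which the walk enters $E_{m-1-2s}$. By \eqref{eq:epoch}, each earlier step leaves the current epoch with probability at least $1/M$, so $\E_j[T']\le(2s+1)M$. Let $T$ be the minimum of $T'+2$ and of the first time $t\ge T'$ with $K_t\in\{l_s,0\}$.

By Lemma~\ref{lem:hub}, we can fix, for each element of $E_{m-1-2s}$, a pair of draws that reaches $l_s$ from it within two steps. Let $\Omega$ be the event that $(I_{T'},I_{T'+1})$ is the pair fixed for $K_{T'}$. This event has probability $\delta$, is independent of $T'$, and implies $K_T=l_s$. Both $\E_j[T]$ and $\E_j[T\mid\Omega]$ are at most $(2s+1)M+2\le R_s/2$. Since $Y\ge0$, \eqref{eq:Y} yields $\E_j[Y\mid\Omega]\le R_s\Delta/2$. Hence some outcome in $\Omega$ satisfies $T+Y/\Delta\le R_s$. It provides the required path, together with $V_{l_s}\le R_s\Delta$ and thus the bound on $\eps_{l_s}$.

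\emph{Bound on $\eps_k$.} Let $w_l=D_h(x^j,x^l)+V_l$, and apply \eqref{eq:step} with $u=x^j$, for which $\gamma(F(u)-F^\star)\le\rho$. We obtain $w_l\le(Pw)_l$ when $V_l>0$, and $w_l\le(Pw)_l+\rho$ for all $l\ge1$. The first inequality holds for $j<l\le k$, and these indices have no parent before $k_{m-1}$. By induction, $w_k\le\max\{\widehat w_{m-1},\widehat w_m\}$. Using \eqref{eq:mix1} and then iterating \eqref{eq:mix2}, we find
\[
\eps_k\le\rho+w_k\le(M+1)\rho+\widehat w_{m-1}\le6M^3\rho+\delta\sum_{s\ge0}(1-\delta)^sw_{l_s}.
\]
This gives \eqref{eq:anchor}, since $V_{l_s}\le R_s\Delta$, $\rho\le\Delta$ and $\delta\sum_s(1-\delta)^sR_s=6M^3$.
\end{proof}

Because the weights in \eqref{eq:anchor} are geometric, we do not need a triangle inequality: the divergence may grow exponentially along a path, provided that it does so slowly. This is the case for self-concordant kernels.

We call $h$ \emph{self-concordant} if $\dom h$ is open, $h$ is $C^3$ with positive definite Hessian, and $|\nabla^3h(z)[v,v,v]|\le2\|v\|_z^3$, where $\|v\|_z^2=\langle\nabla^2h(z)v,v\rangle$. Examples include Burg's entropy, $-\log\det$, and logarithmic barriers of polytopes. We use two standard facts \cite[Lem.~4.1.2 and Th.~4.1.13]{Nesterov}. First, $|\nabla^3h(z)[u,v,v]|\le2\|u\|_z\|v\|_z^2$. Second, if the dual norm $\lambda=\|\nabla h(z)-\nabla h(y)\|_z^*$ is less than $1$, then $D_h(z,y)\le-\lambda-\log(1-\lambda)$. As in \cite{NT}, we measure the length of curves with the norms $\|\cdot\|_z$.

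\begin{lemma}[Chaining]\label{lem:chain}
Let $h$ be self-concordant and $\Delta\le1$. If $y_0,\dots,y_r\in U$ satisfy $r\le R$ and $\sum_{t<r}D_h(y_t,y_{t+1})\le R\Delta$, then $D_h(y_0,y_r)\le8R^2\Delta\,e^{4R\sqrt\Delta}$.
\end{lemma}

\begin{proof}
For $x\ne y$ in $U$, let $v=\nabla h(x)-\nabla h(y)$, and join $y$ to $x$ by $z(t)=\nabla h^*(\nabla h(y)+tv)$, $t\in[0,1]$. Set $\phi(t)=D_h(z(t),y)$ and $\lambda(t)=t\|v\|^*_{z(t)}$. From $\dot z=\nabla^2h(z)^{-1}v$, we get $\|\dot z\|_z=\lambda/t$ and $\dot\phi=\lambda^2/t$. By the second fact, $\phi\le\lambda^2$ whenever $\lambda\le1/2$. Hence
\[
\|\dot z\|_z=\dot\phi/\lambda\le(2+\phi^{-1/2})\,\dot\phi,
\]
and the curve has length at most $2D_h(x,y)+2\sqrt{D_h(x,y)}$. By concatenation and the Cauchy--Schwarz inequality, $y_r$ is joined to $y_0$ by a curve of length $\ell\le2R\Delta+2R\sqrt\Delta\le4R\sqrt\Delta$.

Let now $z$ denote this curve, parametrized by arc length. The first fact gives $\|v\|_{z(s)}\le e^{|t-s|}\|v\|_{z(t)}$ for all $v$. Therefore
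\[
D_h(y_0,y_r)=\int_0^\ell\!\!\int_0^t\langle\nabla^2h(z(s))\dot z(s),\dot z(t)\rangle\,ds\,dt\le\int_0^\ell\!\!\int_0^te^{t-s}\,ds\,dt\le\frac{\ell^2e^\ell}2.\qedhere
\]
\end{proof}

\begin{theorem}[Last iterate]\label{th:last}
Let Assumptions~\ref{asm:h}--\ref{asm:run} hold with $\gamma<1/L$.
\begin{itemize}
\item[i.] If $h$ is self-concordant, then, with $C=2\cdot10^4M^8/(1-\gamma L)$,
\[
F(x^k)-F^\star\le C\,r_k\qquad\text{as soon as }C\gamma r_k<1.
\]
\item[ii.] Suppose that, at all iterates, the gradients of the $f_i$ and the subgradients of $g$ have $\ell_\infty$-norm at most $G$.
\begin{itemize}
\item[a.] If $h$ is the Boltzmann--Shannon entropy, then $F(x^k)-F^\star\le C'r_k$.
\item[b.] If $h$ is $\mu$-strongly convex for $\|\cdot\|_1$, then $F(x^k)-F^\star\le C'(r_k+\sqrt{r_k/\mu})$.
\item[c.] If \eqref{eq:pb} has a unique minimizer, then $F(x^k)\to F^\star$, whatever the kernel.
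\end{itemize}
The constant $C'$ depends only on $M$, $\gamma$, $L$ and $G$.
\end{itemize}
In all these cases, every cluster point of $(x^k)$ is a minimizer, and $x^k\to x^\star$ if $S=\{x^\star\}$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:anchor} and its notation, and recall that $\gamma(F(x^k)-F^\star)\le\eps_k$.

\emph{Case i.} Take $\rho>\gamma r_k$ with $C\rho\le1$. Then $\sqrt\Delta\le1/(48M^3)$, so $4R_s\sqrt\Delta\le\delta(s+1)/2$. Lemma~\ref{lem:chain} gives $D_h(x^j,x^{l_s})\le288M^2\Delta(s+1)^2e^{\delta(s+1)/2}$. Since $1-e^{-\delta/2}\ge\delta(1-e^{-1/2})$,
\[
\delta\sum_{s\ge0}(1-\delta)^s(s+1)^2e^{\delta(s+1)/2}\le\frac{2\delta\sqrt e}{(1-e^{-\delta/2})^3}\le55M^4.
\]
Thus \eqref{eq:anchor} yields $\eps_k\le(12+288\cdot55)M^6\Delta\le C\rho$, and we let $\rho\downarrow\gamma r_k$.

\emph{Case ii.} Let $w_k$ be a coordinate of $\nabla h(x^k)$. By \eqref{eq:opt}, Lemma~\ref{lem:mix} applies to $w$ and to $-w$, with $2\gamma G$ in place of $\rho$. Adding the two inequalities \eqref{eq:mix2}, we see that $o_m=\max_{E_m}w-\min_{E_m}w$ satisfies $o_m\le(1-\delta)o_{m-2}+16M\gamma G$. Hence $o_m\le16M^3\gamma G$. With \eqref{eq:mix1}, it follows that $w$ changes by at most $B=18M^3\gamma G$ between an index and any of its parents. Consequently,
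\begin{equation}\label{eq:dual}
\|\nabla h(x^j)-\nabla h(x^{l_s})\|_\infty\le BR_s\quad\text{and}\quad D_h(x^j,x^{l_s})\le BR_s\|x^j-x^{l_s}\|_1 .
\end{equation}

(a) Let $\phi(t)=2t^2\log t-t^2+1$. We have $\phi(t)-(t-1)^2=2t(t\log t-t+1)\ge0$. Since $\phi(1)=\phi'(1)=0$ and $\phi''(t)=4+4\log t$, we also have $\phi(t)\le(2+2|\log t|)(t-1)^2$. Taking $t=\sqrt{x_c/y_c}$ in each coordinate, we get
\[
\|\sqrt x-\sqrt y\|_2^2\le D_h(x,y)\le\big(2+\|\nabla h(x)-\nabla h(y)\|_\infty\big)\|\sqrt x-\sqrt y\|_2^2 .
\]
Apply the left inequality along the path and the right one to its endpoints. This gives $D_h(x^j,x^{l_s})\le(2+BR_s)R_s^2\Delta$. We insert this in \eqref{eq:anchor} and let $\rho\downarrow\gamma r_k$.

(b) Strong convexity along the path gives $\|x^j-x^{l_s}\|_1\le R_s\sqrt{2\Delta/\mu}$. We conclude in the same way from \eqref{eq:dual} and \eqref{eq:anchor}.

(c) As $F$ is lsc and convex with a unique minimizer on $\X$, minimizing sequences converge to $x^\star$, and $\|x\|_1=O(1+F(x)-F^\star)$ on $\X$. Take $\rho=\gamma r_k+1/k$ and let $k\to\infty$, so that $\Delta\to0$; the indices $j$ and $l_s$ now depend on $k$. By \eqref{eq:dual} and the bounds on $\eps_j$ and $\eps_{l_s}$, we have $D_h(x^j,x^{l_s})=O(R_s^2)$ uniformly in $k$. By dominated convergence in \eqref{eq:anchor}, it suffices to show that $x^j-x^{l_s}\to0$ for each fixed $s$.

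Along the $k$ for which $l_s\ne0$, both points form minimizing sequences, so they tend to $x^\star$. Along the other $k$, the path is one of the finitely many paths that reach $0$ in at most $R_s$ steps. Its cost tends to $0$, so it is eventually $0$, and then $x^j=x^0$.

In all cases $F(x^k)\to F^\star$, which gives the last assertion.
\end{proof}

\subsection{Arbitrary kernels can break the last iterate}
For $M=1$, inequality \eqref{eq:step} with $u=x^{k-1}$ shows that $F(x^k)$ is nonincreasing, so $F(x^k)-F^\star\le r_k$ for every kernel. For general $M$, \eqref{eq:step} and \eqref{eq:mix1} give only $F(x^k)-F^\star\le D_h(x^\star,x^0)/\gamma$. We now show that this bound is asymptotically the worst case. As in \cite{DTAB}, we first design the iterates and then interpolate a kernel through them.

\begin{theorem}[Counterexamples]\label{th:neg}
Let $M\ge2$ workers answer in cyclic order, and let $0<\gamma<1/L$. In dimension $n=2M+3$, take $f_i=0$, and $g(x)=\gamma^{-1}\sum_cx_c$ on $\R^n_+$, with $g=+\infty$ elsewhere.
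\begin{itemize}
\item[i.] There are $h$ and $x^0$ such that Assumptions~\ref{asm:h}--\ref{asm:run} hold, $\X$ is compact and $S=\{0\}$, but $(x^k)$ does not converge and $\limsup_kF(x^k)\ge F^\star+1/\gamma$.
\item[ii.] For each $k$ with $N_k>4$, there are $h$ and $x^0\ne0$ such that Assumptions~\ref{asm:h}--\ref{asm:H} hold, $\X=\R^n$, $S=\{0\}$, and
\[
F(x^k)-F^\star\ge\Big(1-\frac4{N_k}\Big)\frac{D_h(0,x^0)}\gamma .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The parents of $k$ are $\max\{0,k-d\}$ for $d=M,\dots,2M-1$. Hence $N_1=\dots=N_M=1$, $N_{3M}\le3$ and $N_{k+2M}\ge N_k+1$. For $k\ge M$, we have $M(N_{k+1}-N_k)=N_{k+1-M}-N_{\max\{0,k+1-2M\}}$. By induction, $N$ is strictly increasing on $\mathcal I=\{0,M,M+1,\dots\}$.

By \eqref{eq:opt}, points $z^k\in U\cap\R^n_+$ with $\nabla h(z^k)=-\alpha^k$ form a run of the algorithm provided that, for all $k\ge1$ and all coordinates $c$,
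\begin{equation}\label{eq:run}
\alpha^k_c\le(P\alpha_c)_k+1,\qquad\text{with equality if }z^k_c>0.
\end{equation}

\emph{Step 1: blocks.} Choose numbers $s_1>t_1>s_2>t_2>\cdots$ tending to $0$, with $t_1\le1$. Choose times $3M=J_1<J_1'<J_2<J_2'<\cdots$ such that, with $W_\nu=M^{J'_\nu-J_\nu+4M}$,
\begin{gather}
(s_\nu-t_\nu)(N_{J'_\nu}-N_{J_\nu})\ge1\qquad(\nu\ge1),\label{eq:C1}\\
J_\nu\ge J'_{\nu-1}+4M,\quad(t_{\nu-1}-s_\nu)(N_{J_\nu-2M}-N_{J'_{\nu-1}})\ge1+W_\nu/t_\nu\qquad(\nu\ge2).\label{eq:C2}
\end{gather}
This is possible: $J'_\nu-J_\nu=2M\lceil1/(s_\nu-t_\nu)\rceil$ ensures \eqref{eq:C1} and fixes $W_\nu$, after which we take $J_\nu$ large. Let $\varphi$ be the concave piecewise linear function with $\varphi(0)=0$, slope $s_\nu$ on $[N_{J'_{\nu-1}},N_{J_\nu}]$ (where $J'_0=0$) and slope $t_\nu$ on $[N_{J_\nu},N_{J'_\nu}]$. Let $\sigma_j=t_\nu$ for $J_\nu\le j\le J'_\nu$, $\sigma_j=s_\nu$ for $J'_{\nu-1}<j<J_\nu$, and $\sigma_0=s_1$. Then $\sigma_j$ is a supergradient of $\varphi$ at $N_j$.

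For $c=1,\dots,2M+1$, let $A^{\nu,c}$ be the set of $j\in[J_\nu,J'_\nu)$ congruent to $c$ modulo $2M+1$. Let $Z^{\nu,c}\subset(J_\nu-2M,J'_\nu)$ consist of these indices and their parents. Define
\[
w^{\nu,c}_k=0\ \text{ if }k\in Z^{\nu,c},\qquad w^{\nu,c}_k=\min\big\{W_\nu,\max\{1,M^{J'_\nu+2M-k}\}\big\}\ \text{ otherwise.}
\]
We claim that $w=w^{\nu,c}$ satisfies $w_k\le(Pw)_k$ for all $k\ge1$. This is clear if $k\le J_\nu-2M$ or $k>J'_\nu+2M$, and both sides vanish if $k\in A^{\nu,c}$. For the remaining $k$, note that, since $M\ge2$, the maximal intervals of integers in $Z^{\nu,c}$ are $\{j\}$ and $\{j-2M+1,\dots,j-M\}$, for $j\in A^{\nu,c}$. So $k$ has a parent $p\notin Z^{\nu,c}$, and $w_p\ge Mw_k$ proves the claim.

\emph{Step 2: the run.} Denote the canonical basis of $\R^n$ by $e_1,\dots,e_{2M+1},e',e''$. Fix $\omega>0$, let $\chi_k=\#\{\nu:J'_\nu\le k\}$, and set
\begin{gather*}
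\alpha^k=N_ke'+\chi_ke''+\sum_{c=1}^{2M+1}\Big(N_k-\sum_\nu\frac{W_\nu-w_k^{\nu,c}}{t_\nu}\Big)e_c,\\
z^k=\frac{\omega\,e'}{1+N_k}+\begin{cases}\sigma_ke_c&\text{if }k\in A^{\nu,c}\text{ for some }\nu,c,\\ \sigma_ke'+e''&\text{if }k=J'_\nu\text{ for some }\nu,\\ \sigma_ke'&\text{otherwise.}\end{cases}
\end{gather*}
Condition \eqref{eq:run} is immediate along $e'$ and $e''$. Along $e_c$, the inequality follows from Step~1. It is an equality when $k\in A^{\nu,c}$, because each $w^{\nu',c}$ then takes the same value at $k$ and at its parents. Note also that $\alpha^0=0$, that $(\alpha^k,z^k)$ is constant for $1\le k\le M$, and that $\|\alpha^k\|=O(1+N_k)$ by \eqref{eq:C1} and \eqref{eq:C2}.

\emph{Step 3: interpolation inequalities.} Let $\Phi_k=\varphi(N_k)+\chi_k+\omega\log(1+N_k)$. We claim that, for all $j,k$, with $q=(1+N_k)/(1+N_j)$,
\begin{equation}\label{eq:interp}
\Gamma(j,k):=\Phi_j+\langle z^j,\alpha^k-\alpha^j\rangle-\Phi_k\ge\omega\,(q-1-\log q).
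\end{equation}
The difference of the two sides equals $\Lambda+\sum_\nu\beta_\nu$, where $\Lambda=\int_{N_j}^{N_k}(\sigma_j-\varphi')\ge0$ and the $\beta_\nu$ depend on the type of $j$.
\begin{itemize}
\item If $j$ is one of the $J'_\nu$, all the $\beta_\nu$ vanish.
\item If $j$ lies in no interval $[J_\nu,J'_\nu]$, then $\beta_\nu=\mathbf 1_{j\ge J'_\nu}-\mathbf 1_{k\ge J'_\nu}$. This is negative only if $j<J_\nu<J'_\nu\le k$. In that case, the interval $[N_{J_\nu},N_{J'_\nu}]$ contributes at least $1$ to $\Lambda$, by \eqref{eq:C1}.
\item If $j\in A^{\nu_0,c}$, then
\[
\beta_\nu=\mathbf 1_{j\ge J'_\nu}-\mathbf 1_{k\ge J'_\nu}+\frac{t_{\nu_0}}{t_\nu}\big(w^{\nu,c}_k-w^{\nu,c}_j\big).
\]
We always have $w_k^{\nu,c}\ge\mathbf 1_{k\ge J'_\nu}$, while $w_j^{\nu,c}$ equals $1$ for $\nu<\nu_0$ and $0$ for $\nu=\nu_0$. So $\beta_\nu\ge0$ for $\nu\le\nu_0$. For $\nu>\nu_0$, we have $\beta_\nu=0$ unless $k>J_\nu-2M$. In that case $\beta_\nu\ge-1-W_\nu/t_\nu$, and the contribution of $[N_{J'_{\nu-1}},N_{J_\nu-2M}]$ to $\Lambda$ compensates for it, by \eqref{eq:C2}.
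\end{itemize}
The intervals used for different $\nu$ do not overlap, so \eqref{eq:interp} holds.

\emph{Step 4: the kernel for i.} By \eqref{eq:interp}, $\Gamma(j,k)>0$ for $j\ne k$ in $\mathcal I$. Moreover, $\Gamma(j,k)$ grows at least linearly in $N_k$ for fixed $j$, and tends to $+\infty$ with $j$ for fixed $k$. We can therefore choose $\mu_j,\zeta_j\in(0,1]$ so small that the strictly convex functions
\[
\psi_j(\theta)=-\Phi_j+\langle z^j,\theta+\alpha^j\rangle+\mu_j\Big(\sqrt{1+\|\theta+\alpha^j\|_2^2}-1\Big)
\]
satisfy
\begin{equation}\label{eq:margin}
\psi_k(-\alpha^k)-\psi_j(-\alpha^k)\ge\Gamma(j,k)/2\ge\zeta_j+\zeta_k\qquad\text{for all }j\ne k\text{ in }\mathcal I.
\end{equation}
Define, with $p$ ranging over the finitely supported probability vectors on $\mathcal I$,
\[
H(\theta)=\sup_p\ \sum_{j}\big(p_j\psi_j(\theta)+\zeta_jp_j(1-p_j)\big).
\]
The $\psi_j$ share a Lipschitz constant, and $\psi_j(0)\to-\infty$ by \eqref{eq:margin}. On a bounded set of $\theta$, all but finitely many $j$ thus satisfy $\psi_j<\psi_0-2$, and moving their mass to index $0$ increases the sum. So $H$ is locally a maximum over a finite simplex, and the maximizer is unique by strict concavity in $p$. It follows that $H$ is finite, Lipschitz, strictly convex and, by Danskin's theorem, differentiable. At $\theta=-\alpha^k$, \eqref{eq:margin} implies the optimality condition for the unit mass at $k$. Hence $H(-\alpha^k)=-\Phi_k$ and $\nabla H(-\alpha^k)=z^k$.

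The kernel $h=H^*$ is then Legendre, has a bounded domain, and satisfies $z^k\in U$ and $\nabla h(z^k)=-\alpha^k$. Starting from $x^0=z^0$, the algorithm produces $x^k=z^k$. These points tend to $0$ along the indices other than the $J'_\nu$, so $0\in\X$, $S=\{0\}$ and $F^\star=0$. At each time $J'_\nu$, the coordinate along $e''$ equals $1$. This proves i.

\emph{Step 5: the kernel for ii.} Take $J'_1=k$ and $s_1=t_1+1/(N_k-N_{3M})$, and keep only the indices $j\le k$ of $\mathcal I$. Replace the last term of $\psi_j$ by $\mu_j\|\theta+\alpha^j\|_2^2$. Add the function $\psi_\star(\theta)=-\Phi_k-\omega+\mu_\star\|\theta\|_2^2$, which is below $\psi_j$ at $-\alpha^j$ for small $\mu_\star$, because $\Phi_j\le\Phi_k$. For small enough parameters $\mu$ and $\zeta$, the construction of Step~4 gives the same run up to time $k$, so $F(x^k)\ge1/\gamma$.

Now $H$ is finite and supercoercive, so $\dom h=\R^n$ and $\nabla h$ is a homeomorphism of $\R^n$. Assumption~\ref{asm:H} follows from $D_h(x,y)=D_H(\nabla h(y),\nabla h(x))$, since $D_H(\cdot,\theta)$ is continuous, coercive and vanishes only at $\theta$. Finally, $H(0)=0$ and $H\ge\psi_\star$ give
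\[
D_h(0,x^0)=H(0)-\inf H\le\Phi_k+\omega=\frac{N_k}{N_k-N_{3M}}+t_1N_k+\omega\big(1+\log(1+N_k)\big).
\]
As $N_{3M}\le3$, this is at most $N_k/(N_k-4)$ for small $t_1$ and $\omega$.
\end{proof}

\section{Illustrations on inverse problems}\label{sec:illus}

We return to the two problems of Example~\ref{ex}, with $\gamma<1/L$ and $k\in E_m$, $m\ge1$.

\subsection{Poisson likelihood}
Take the Poisson losses, Burg's entropy, and any lsc convex $g$ that is finite at $x^0$ and for which a minimizer $x^\star\in\R^n_+$ exists. This setting is outside \cite[Th.~1]{CIMR}, and $D_h(x^\star,x^0)$ is infinite when $x^\star$ has a zero entry. Choosing $u=(1-1/m)x^\star+x^0/m$ in the definition of $r_k$ gives
\[
r_k\le\frac{F(x^0)-F^\star}m+\frac{n\log m+\sum_cx^\star_c/x^0_c}{\gamma m}.
\]
By Theorem~\ref{th:last}.i, $F(x^k)-F^\star=O(\log m/m)$, with constants independent of the delays. This is the order obtained for synchronous methods in \cite{DMT}. If $x^\star$ is unique, the iterates converge to it.

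\subsection{Nonnegative regression}
Take the regression losses, the Boltzmann--Shannon entropy and $g=\lambda\|\cdot\|_1$ with $\lambda>0$, as in the experiments of \cite{CIMR}. Minimizers exist, but need not be unique, for instance when two features coincide. By Theorem~\ref{th:conv}, the iterates converge to some $x^\infty\in S$.

Fix $x^\star\in S$. Each row $a$ of each $A_i$ satisfies $\langle a,x^\star\rangle>0$, since otherwise $F$ would have slope $-\infty$ at $x^\star$ in the direction $(1,\dots,1)$. The inequality $D_h(x^\star,x^k)\le D_h(x^\star,x^0)$ bounds $x^k$ from above, and away from zero on the support of $x^\star$. The gradients are therefore bounded independently of the delays, and Theorem~\ref{th:last}.ii.a gives $F(x^k)-F^\star=O(1/m)$.

The usual implicit-bias argument \cite{GLSS} identifies the limit. By strict convexity of $\mathrm{KL}(\cdot,v_i)$, all minimizers share the values of $A_ix$, and hence of $\|x\|_1$. By \eqref{eq:opt}, $\nabla h(x^k)-\nabla h(x^0)$ is then orthogonal to $u-x^\infty$ for every $u\in S$. So $D_h(u,x^k)-D_h(x^\infty,x^k)$ does not depend on $k$, and it is nonnegative in the limit. Thus $x^\infty=\argmin_{u\in S}D_h(u,x^0)$: the delays have no influence on which solution is reached.

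\section{Conclusions, perspectives}

The asynchronous Bregman proximal-gradient method converges without uniqueness of the minimizer, and its best iterate satisfies the synchronous bound in terms of epochs. Its last iterate depends on the geometry: it inherits this bound for self-concordant kernels, but it may fail to converge for a general Legendre kernel. We leave two questions open. The factor $M^8$ in Theorem~\ref{th:last} has not been optimized, and we do not know its true order. Also, for barrier kernels with several minimizers, we obtain convergence of the values and optimality of the cluster points, but not convergence of the whole sequence.

\begin{thebibliography}{99}

\bibitem{BBT} Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. \textbf{42}(2), 330--348 (2017)

\bibitem{BT} Bertsekas, D.P., Tsitsiklis, J.N.: Parallel and distributed computation: numerical methods. Prentice Hall (1989)

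\bibitem{CFS} Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)

\bibitem{CIMR} Chraibi, S., Iutzeler, F., Malick, J., Rogozin, A.: Delay-tolerant distributed Bregman proximal algorithms. arXiv:2404.17190 (2024)

\bibitem{DMT} De Marchi, A., Malitsky, Y., Taylor, A.B.: Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834 (2026)

\bibitem{DTAB} Dragomir, R.-A., Taylor, A.B., d'Aspremont, A., Bolte, J.: Optimal complexity and certification of Bregman first-order methods. Math. Program. \textbf{194}, 41--83 (2022)

\bibitem{Garsia} Garsia, A.M.: A simple proof of E.~Hopf's maximal ergodic theorem. J. Math. Mech. \textbf{14}, 381--382 (1965)

\bibitem{GLSS} Gunasekar, S., Lee, J., Soudry, D., Srebro, N.: Characterizing implicit bias in terms of optimization geometry. In: ICML (2018)

\bibitem{LTAP} Latafat, P., Themelis, A., Ahookhosh, M., Patrinos, P.: Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity. SIAM J. Optim. \textbf{32} (2022)

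\bibitem{LFN} Lu, H., Freund, R.M., Nesterov, Y.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. \textbf{28}(1), 333--354 (2018)

\bibitem{MIM} Mishchenko, K., Iutzeler, F., Malick, J.: A distributed flexible delay-tolerant proximal gradient algorithm. SIAM J. Optim. \textbf{30}(1), 933--959 (2020)

\bibitem{Nesterov} Nesterov, Y.: Introductory lectures on convex optimization: a basic course. Kluwer (2004)

\bibitem{NT} Nesterov, Y., Todd, M.J.: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. \textbf{2}, 333--361 (2002)

\bibitem{Pauwels} Pauwels, E.: On the nature of Bregman functions. arXiv:2302.02689 (2023)

\bibitem{Rock} Rockafellar, R.T.: Convex analysis. Princeton University Press (1970)

\bibitem{Seneta} Seneta, E.: Non-negative matrices and Markov chains. Springer (1981)

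\bibitem{SZ} Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: ICML (2013)

\bibitem{WLMJ} Wu, X., Liu, C., Magn\'usson, S., Johansson, M.: Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508 (2023)

\bibitem{ZDGP} Zhang, H., Dai, Y.-H., Guo, L., Peng, W.: Proximal-like incremental aggregated gradient method with linear convergence under Bregman distance growth conditions. arXiv:1711.01136 (2017)

\end{thebibliography}

\end{document}
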